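\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\sH}{\mathsf H}
\newcommand{\sC}{\mathsf C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\hk}{\widehat\kappa_K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\GG}{\mathfrak G_T(K,\mathsf c)}
\DeclareMathOperator{\spr}{spr}
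\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Interaction Criterion for Kernel-Based Heterogeneous Mean Field Games, Sharp on Atomless Type Spaces in Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the heterogeneous mean field games of Wang and Xia, in which each type solves a monotone control problem and the types interact through a matrix-valued Hilbert-Schmidt kernel $K$. Their existence theorem requires the kernel to have small operator norm. We introduce an index $\Lambda_K$, determined by the kernel, three monotonicity constants and three coupling constants. If $\Lambda_K\le1$, every game with these data has exactly one equilibrium on every horizon. The kernel may be signed and nonsymmetric. When the type distribution is atomless and the state dimension is at least two, the condition is also necessary: if $\Lambda_K>1$, then on every horizon some time-dependent linear-quadratic game with the same data has either no equilibrium or infinitely many, according to its initial state. Under the same two restrictions, the smallness assumption can be dropped for all games if and only if the kernel is acyclic. We compute the index for self-adjoint, nonnegative scalar and rank-one kernels. A rank-two example shows that in general neither the norm nor the spectral radius determines it.
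\end{abstract}

\section{Introduction}\label{sec1}

Mean field games (MFGs), introduced in \cite{HMC,LL}, describe equilibria among many small agents who react to the state of the population. When the agents differ in their coefficients and in their positions in a network, the population is indexed by a type, and a kernel records the influence of one type on another. Models of this kind were developed under the name of graphon games in \cite{CH,ACL,BWZ}.

Wang and Xia \cite{WX} studied a nonlinear model on a Polish probability space $(\Theta,\lambda)$ of types. An agent of type $\theta$ has a state in $\R^k$ and faces the mean field
$$
m_t(\theta)=\int_\Theta K(\theta,\theta')\,\E[X_t^{\theta'}]\,\lambda(\mathrm d\theta'),
$$
where $K$ is square-integrable and matrix-valued. For a frozen mean field, the optimality system is a forward-backward stochastic differential equation (FBSDE) which is monotone in the sense of Peng and Wu \cite{PW}. The main theorem \cite[Theorem 3.6]{WX} gives an equilibrium when
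\begin{equation}\label{eq:WX}
C_2(1+T)\kappa_K^2<1.
\end{equation}
Here $\kappa_K$ is the operator norm of the kernel, and $C_2$ is an a priori constant that depends on the horizon $T$ and on the Lipschitz and monotonicity constants. Uniqueness is obtained in \cite[Theorem 3.7]{WX} from an additional aggregate monotonicity condition.

Other well-posedness results for FBSDEs with graphon interaction also give sufficient conditions. Bayraktar, Wu and Zhang \cite{BWZ} use either a contraction argument or a monotonicity constant that dominates the interaction. Chen and Shi \cite{CS} use monotonicity and domination-monotonicity conditions integrated over the types. They treat symmetric graphons and allow common noise, which we do not consider. Some restriction is unavoidable, because even homogeneous linear-quadratic games can fail to have an equilibrium \cite[Section 7]{La}.

We ask which restriction on the kernel is really needed. Fix the monotonicity constants $\beta,\beta_p,\nu$ of the frozen system, and the Lipschitz constants $L_B,L_F,L_\Gamma$ of its forward drift, backward drift and terminal condition with respect to the mean field. Put $\alpha=L_B^2/(4\beta_p)$, and let $\K$ be the integral operator of $K$. The \emph{interaction index} $\Lambda_K$ is the supremum of the numbers $r$ for which
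$$
L_\Gamma s_0|\K h_0|+\sum_{j=1}^N\bigl(L_Fs_j|\K h_j|+\alpha|\K h_j|^2\bigr)
\ge r\Bigl(\nu s_0^2+\beta\sum_{j=1}^Ns_j^2\Bigr)\qquad\lambda\text{-a.e.}
$$
has a nonzero finite solution in square-integrable profiles with $|h_j|\le s_j$. The case $\beta_p=0$ is covered in Definition \ref{def:index}.

Under the standing assumptions of \cite{WX}, with smallness and aggregate monotonicity removed, our contributions are as follows.
\begin{itemize}
\item If $\Lambda_K\le1$, the equilibrium exists and is unique on every horizon (Theorem \ref{thm:suff}). This holds for every type space and dimension, and includes the critical value $\Lambda_K=1$. The condition does not involve the Lipschitz constants in the state and adjoint variables.

\item If $\lambda$ is atomless and $k\ge2$, then on each fixed horizon $\Lambda_K\le1$ is equivalent to existence for all games with the given kernel and constants. It is also equivalent to uniqueness for all these games (Theorem \ref{thm:main}). In the same setting, the kernels for which \eqref{eq:WX} can simply be deleted are exactly the acyclic ones (Corollary \ref{cor:acyclic}).

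\item For $\alpha<\infty$, we bound $\Lambda_K$ in terms of a scaled norm $\hk\le\kappa_K$, and compute it for self-adjoint, nonnegative scalar and rank-one kernels (Proposition \ref{prop:index}). The ratio $\hk/\kappa_K$ can be arbitrarily small. For an individual game, $\hk$ can also replace $\kappa_K$ in \eqref{eq:WX} (Proposition \ref{prop:single}).

\item In the linear-quadratic model of \cite{WX}, the explicit uniqueness inequality found there already implies existence, even in its non-strict form. For every symmetric kernel it is the best horizon-independent condition on the constants that it involves (Proposition \ref{prop:LQ}).
\end{itemize}
Necessity is a statement about a class of games. A particular game, for instance one whose coupling has a favorable sign, may be well posed although $\Lambda_K>1$.

Several ideas come from finite-dimensional problems. Diagonal scaling of a norm is standard in robust control \cite{Do}. Its exactness against time-varying perturbations is due to Megretski and Treil \cite{MT} and Shamma \cite{Sh}; see also \cite{BGH}. From that theory we borrow a separation argument and the device of playing several profiles one after another. For one profile, our definition resembles the max-min formula for Rump's sign-real spectral radius \cite{Ru}, which vanishes exactly on acyclic matrices. In static network games, related $P$-matrix conditions govern uniqueness \cite{NL,PO}. The energy identity and the continuation method are those of \cite{PW}.

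The present setting raises three further difficulties. With a continuum of types, an inequality that holds approximately in $L^1$ has to be converted into one that holds almost everywhere (Lemma \ref{lem:local}). At the critical value, the usual energy estimate leaves no margin (Lemma \ref{lem:energy}). Finally, the perturbation that destroys well-posedness has to be the optimal response in a control problem with the prescribed constants (Lemma \ref{lem:real}).

Section \ref{sec2} describes the model and defines the index. Section \ref{sec3} proves sufficiency and necessity. Section \ref{sec4} treats explicit models, and Section \ref{sec5} lists the questions that remain open.

\section{Preliminaries}\label{sec2}

\subsection{Notation and Functional Setting}

We work on a probability space whose filtration is the usual augmentation of the one generated by a $\sigma$-field $\mathcal F_0$ and an independent $k$-dimensional Brownian motion $W$. The type space $\Theta$ is Polish, with a Borel probability measure $\lambda$. We write $\|\cdot\|_\lambda$ for the norm of $L^2(\lambda)$ and set
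$$
\sH=L^2(\Theta;\R^k),\qquad \sC=C([0,T];\sH),\qquad \|m\|_\sC=\sup_{t\le T}\|m_t\|_\lambda .
$$
Paths in $\sC$ are represented by jointly measurable functions. Matrices carry the operator norm, $\ee_1,\dots,\ee_k$ is the standard basis of $\R^k$, and $\spr$ denotes the spectral radius.

Fix $K\in L^2(\Theta\times\Theta;\R^{k\times k})$. Let $\K$ be its integral operator on $\sH$, with norm $\kappa_K$, and let $|\K|$ be the scalar integral operator with kernel $\|K(\theta,\theta')\|$. The function
$$
\chi(\theta)=\Bigl(1+\int_\Theta\|K(\theta,\theta')\|^2\lambda(\mathrm d\theta')\Bigr)^{1/2}
$$
belongs to $L^2(\lambda)$, and
\begin{equation}\label{eq:row}
|\K h(\theta)|\le\chi(\theta)\|h\|_\lambda .
\end{equation}
A \emph{weight} is a positive measurable function $w$ such that $w$ and $1/w$ are essentially bounded. We write $\|\K\|_w$ for the norm of $\K$ on $L^2(w\lambda;\R^k)$, and define the \emph{scaled norm}
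$$
\hk=\inf_w\|\K\|_w .
$$

\subsection{Kernel-based Heterogeneous Mean Field Game}

Given $m\in\sC$, an agent of type $\theta$ chooses a square-integrable progressively measurable control $u$, with values in a nonempty closed convex subset $U$ of a Euclidean space, to maximize
$$
\E\Bigl[\int_0^Tf(t,X_t,u_t,m_t(\theta),\theta)\dd t+g(X_T,m_T(\theta),\theta)\Bigr]
$$
subject to
$$
\mathrm dX_t=b(t,X_t,u_t,m_t(\theta),\theta)\dd t+\sigma\dd W_t,\qquad X_0=\xi^\theta .
$$
The matrix $\sigma$ is constant and invertible. The Hamiltonian is $H=\langle b,p\rangle+f$.

\begin{definition}
A \emph{mean field Nash equilibrium} consists of controls $u^\theta$ and a measurable flow of laws $\mu_t^\theta$ with the following properties. The flow has $\lambda$-integrable second moments and is continuous in $t$ for the metric $(\int\mathcal W_2^2\dd\lambda)^{1/2}$, where $\mathcal W_2$ is the Wasserstein distance. For a.e.\ $\theta$, the control $u^\theta$ is optimal against $m_t=\K(\theta'\mapsto\int x\,\mu_t^{\theta'}(\mathrm dx))$, and its state has the marginal laws $\mu_t^\theta$. Equilibria that agree up to null sets are identified.
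\end{definition}

\begin{assumption}\label{as1}
\begin{enumerate}
\item[(a)] The initial states are jointly measurable and $\mathcal F_0$-measurable, and $\int\E|\xi^\theta|^2\lambda(\mathrm d\theta)<\infty$.
\item[(b)] The functions $b,f,g$ are measurable and differentiable in $x$. They and their $x$-derivatives are continuous in $(x,u,m)$. Uniformly in $(t,\theta)$, the derivative $\partial_xb$ is bounded, $b,\partial_xf,\partial_xg$ grow at most linearly in $(x,u,m)$, and $f,g$ grow at most quadratically.
\item[(c)] The Hamiltonian is strictly concave in $u$ and tends to $-\infty$ as $|u|\to\infty$ in $U$. Its maximizer $\hat u(t,x,p,m,\theta)$ is measurable and grows at most linearly in $(x,p,m)$, uniformly in $(t,\theta)$. The maximum $\widehat H$ is $C^1$ in $(x,p)$, with $\partial_p\widehat H=b|_{u=\hat u}$ and $\partial_x\widehat H=\partial_xH|_{u=\hat u}$.
\end{enumerate}
\end{assumption}

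The reduced coefficients are $B=\partial_p\widehat H$, $F=\partial_x\widehat H$ and $\Gamma=\partial_xg$. We often omit their arguments $(t,\theta)$. Fix constants
$$
\mathsf c=(\beta,\beta_p,\nu,L_B,L_F,L_\Gamma),\qquad \beta,\nu>0,\qquad \beta_p,L_B,L_F,L_\Gamma\ge0 .
$$

\begin{assumption}\label{as2}
The following hold uniformly in $(t,\theta)$.
\begin{enumerate}
\item[(a)] The maps $B,F,\Gamma$ are bounded at the origin and Lipschitz in $(x,p)$ with some constant $L>0$. They are Lipschitz in $m$ with constants $L_B,L_F,L_\Gamma$, respectively.
\item[(b)] For all $x,x',p,p',m$,
\begin{gather*}
\begin{aligned}
&\langle B(x,p,m)-B(x',p',m),p-p'\rangle-\langle F(x,p,m)-F(x',p',m),x-x'\rangle\\
&\qquad\ge\beta|x-x'|^2+\beta_p|p-p'|^2,
\end{aligned}\\
\langle\Gamma(x,m)-\Gamma(x',m),x-x'\rangle\le-\nu|x-x'|^2 .
\end{gather*}
\end{enumerate}
\end{assumption}

We denote by $\GG$ the class of all games $(U,b,f,g,\sigma,\xi)$ with horizon $T$ and kernel $K$ that satisfy both assumptions. The constant $L$ may vary within the class. Since $\beta_p=0$ is allowed, the union of these classes over $\mathsf c$ consists exactly of the games satisfying Assumptions 2.1, 2.2 and 2.4--2.6 of \cite{WX}.

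\subsection{The Reduced FBSDE and the Consistency Map}

For $m\in\sC$, the optimality system of type $\theta$ is
\begin{equation}\label{eq:fbsde}
\left\{\begin{aligned}
\mathrm dX_t&=B(X_t,p_t,m_t(\theta))\dd t+\sigma\dd W_t,& X_0&=\xi^\theta,\\
\mathrm dp_t&=-F(X_t,p_t,m_t(\theta))\dd t+q_t\dd W_t,& p_T&=\Gamma(X_T,m_T(\theta)).
\end{aligned}\right.
\end{equation}
We use the following known facts. They follow from \cite{PW} and the sufficient maximum principle. For this model they are given in \cite[Lemma 3.1, Remark 3.1, Proposition 3.2 and Lemma 3.3]{WX}, where the estimates are proved type by type and no smallness is used.

\begin{proposition}\label{prop:frozen}
Let Assumptions \ref{as1} and \ref{as2} hold. For $m\in\sC$ and a.e.\ $\theta$, the system \eqref{eq:fbsde} has a unique square-integrable adapted solution $(X^{m,\theta},p^{m,\theta},q^{m,\theta})$, which can be taken jointly measurable. The feedback $\hat u$ along this solution is the unique optimal control. With $[m]_\theta^2=|m_T(\theta)|^2+\int_0^T|m_t(\theta)|^2\dd t$, there are constants independent of $\theta,m,\widetilde m$ such that
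\begin{align}
\E\sup_t\bigl(|X_t^{m,\theta}|^2+|p_t^{m,\theta}|^2\bigr)&\le C_1(1+\E|\xi^\theta|^2)+C_2[m]_\theta^2,\label{eq:apriori}\\
\E\sup_t|X_t^{m,\theta}-X_t^{\widetilde m,\theta}|^2&\le C_3[m-\widetilde m]_\theta^2 .\label{eq:stab}
\end{align}
\end{proposition}

The \emph{consistency map} $\T:\sC\to\sC$ is
$$
(\T m)_t=\K\bigl(\theta\mapsto\E X_t^{m,\theta}\bigr).
$$
It is Lipschitz by \eqref{eq:stab}. As optimal controls are unique, the mean field of an equilibrium is a fixed point of $\T$ and determines the equilibrium. Conversely, the laws of $X^{m,\theta}$ at a fixed point $m$ form an equilibrium flow. Thus equilibria and fixed points are in bijection.

\subsection{The Interaction Index}

Set $\alpha=0$ if $L_B=0$, and $\alpha=L_B^2/(4\beta_p)\in(0,\infty]$ if $L_B>0$. Whenever $\alpha<\infty$,
\begin{equation}\label{eq:alpha}
L_B=2\sqrt{\alpha\beta_p}.
\end{equation}
A \emph{test family} is a finite sequence $\mathbf h=(h_j,s_j)_{j=0}^N$, $N\ge1$, with $h_j\in\sH$, $s_j\in L^2(\lambda)$ and $|h_j|\le s_j$. One should think of $h_j$ as the mean, and $s_j$ as the root mean square, of the difference of two states at some time. The label $0$ is reserved for the terminal time. For $\alpha<\infty$, define the following functions on $\Theta$:
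\begin{gather*}
\bar s=\Bigl(\sum_{j=0}^Ns_j^2\Bigr)^{1/2},\qquad
\cD_{\mathbf h}=\nu s_0^2+\beta\sum_{j=1}^Ns_j^2,\\
\cP_{\mathbf h}=L_\Gamma s_0|\K h_0|+\sum_{j=1}^N\bigl(L_Fs_j|\K h_j|+\alpha|\K h_j|^2\bigr).
\end{gather*}
The function $\cD$ is the energy dissipated by each type, and $\cP$ bounds the energy that the interaction can supply to it.

\begin{definition}\label{def:index}
For $\alpha<\infty$, the interaction index is
$$
\Lambda_K=\sup\bigl\{r\ge0:\ \cP_{\mathbf h}\ge r\cD_{\mathbf h}\text{ a.e.\ for some test family with }\|\bar s\|_\lambda>0\bigr\}.
$$
For $\alpha=\infty$, we put $\Lambda_K=0$ if $\hk=0$, and $\Lambda_K=\infty$ otherwise.
\end{definition}

By Proposition \ref{prop:index}(b) below, the second convention is the limit of the first as $\alpha\to\infty$.

\section{Existence and Uniqueness of Mean Field Nash Equilibria}\label{sec3}

We first study the index, without reference to any game. We then prove a strict energy inequality for each type. Together these give a lower Lipschitz bound for $I-\T$, from which existence and uniqueness follow. The last subsection constructs an ill-posed game from any test family with ratio larger than one.

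\subsection{Localization and Evaluation of the Index}

Let $\alpha<\infty$, and put $\underline c=\min\{\beta,\nu\}$ and $c_0=(L_F+L_\Gamma+\alpha)/\underline c$. For a measurable set $E$, let $\one_E\mathbf h$ be the family $(\one_Eh_j,\one_Es_j)_j$. Removing the types outside $E$ changes the supply of the remaining types, and we need to control this change. For $\zeta\in(0,1)$,
\begin{equation}\label{eq:restrict}
\cP_{\one_E\mathbf h}\ge(1-\zeta)\cP_{\mathbf h}-c_0\zeta\cD_{\mathbf h}
\qquad\text{on }E\cap\bigl\{\chi\,\|\one_{E^c}\bar s\|_\lambda\le\zeta\bar s\bigr\}.
\end{equation}
Indeed, on this set the vectors $d_j=\K(\one_{E^c}h_j)$ satisfy $\sum_j|d_j|^2\le\zeta^2\bar s^2$, by \eqref{eq:row}. Hence $\sum_js_j|d_j|\le\zeta\bar s^2$. Moreover $|\K h_j-d_j|^2\ge(1-\zeta)|\K h_j|^2-\zeta^{-1}|d_j|^2$. Since $\underline c\,\bar s^2\le\cD_{\mathbf h}$, this gives \eqref{eq:restrict}.

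\begin{lemma}\label{lem:local}
Let $\alpha<\infty$.
\begin{enumerate}
\item[(a)] For $0<r'<r$ there is $\varepsilon>0$ with the following property. If a test family satisfies $\int(r\cD_{\mathbf h}-\cP_{\mathbf h})_+\dd\lambda<\varepsilon\|\bar s\|_\lambda^2$, then there are $\eta>0$ and a set $E$ of positive measure such that $\bar s\ge\eta\chi$ on $E$ and $\cP_{\one_E\mathbf h}\ge r'\cD_{\one_E\mathbf h}$ a.e.
\item[(b)] For $r>\Lambda_K$ there is $\varepsilon>0$ such that every test family satisfies
\begin{equation}\label{eq:coercive}
\int_\Theta(r\cD_{\mathbf h}-\cP_{\mathbf h})_+\dd\lambda\ge\varepsilon\|\bar s\|_\lambda^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r''=(r+r')/2$, and choose $\zeta\in(0,1)$ with $(1-\zeta)r''-c_0\zeta\ge r'$. Set
$$
\eta_0=\exp\bigl(-\|\chi\|_\lambda^2/\zeta^2\bigr),\qquad
\varepsilon=\tfrac12(r-r'')\,\underline c\,\zeta^2\eta_0^2 .
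$$
By homogeneity we may assume $\|\bar s\|_\lambda=1$. Tonelli's theorem gives
$$
\int_0^\infty\bigl\|\one_{\{\bar s<\eta\chi\}}\bar s\bigr\|_\lambda^2\,\frac{\mathrm d\eta}{\eta^3}
=\frac12\int_{\{\bar s>0\}}\chi^2\dd\lambda
\le\frac{\zeta^2}2\int_{\eta_0}^1\frac{\mathrm d\eta}\eta .
$$
Hence some $\eta\in[\eta_0,1]$ satisfies $\|\one_{\{\bar s<\eta\chi\}}\bar s\|_\lambda^2\le\zeta^2\eta^2/2$.

On the set $E_0=\{\cP_{\mathbf h}<r''\cD_{\mathbf h}\}$ we have $r\cD_{\mathbf h}-\cP_{\mathbf h}\ge(r-r'')\underline c\,\bar s^2$. The hypothesis therefore gives $\|\one_{E_0}\bar s\|_\lambda^2\le\zeta^2\eta^2/2$.

Let $E=\{\bar s\ge\eta\chi\}\setminus E_0$. Then $\|\one_{E^c}\bar s\|_\lambda\le\zeta\eta<1$, so $\lambda(E)>0$. Inequality \eqref{eq:restrict} applies on all of $E$ and yields $\cP_{\one_E\mathbf h}\ge r'\cD_{\one_E\mathbf h}$ there. Outside $E$ the right-hand side vanishes. This proves (a).

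For (b), take $r'\in(\Lambda_K,r)$. The conclusion of (a) would contradict the definition of $\Lambda_K$, so its hypothesis never holds.
\end{proof}

The constant $\varepsilon$ does not depend on the length $N$ of the family. This will allow us to pass from sums to time integrals. To evaluate the index, set
$$
\psi(z)=\max\Bigl\{\frac{L_Fz+\alpha z^2}\beta,\ \frac{L_\Gamma z}\nu\Bigr\}.
$$

\begin{proposition}\label{prop:index}
Let $\alpha<\infty$.
\begin{enumerate}
\item[(a)] If $L_\Gamma=0$, then
\begin{equation}\label{eq:dual}
\Lambda_K=\inf_w\ \sup_{|h|\le s,\ s\ne0}\frac{\int w\,(L_Fs|\K h|+\alpha|\K h|^2)\dd\lambda}{\beta\int ws^2\dd\lambda}.
\end{equation}
\item[(b)] In general, $\spr(\K)\le\hk\le\min\{\kappa_K,\spr(|\K|)\}$ and
$$
\frac{L_F\hk+\alpha\hk^2}{2\beta}\le\Lambda_K\le\psi(\hk).
$$
\item[(c)] The equality $\Lambda_K=\psi(\hk)$ holds in each of the following cases.
\begin{itemize}
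\item The operator $\K$ is self-adjoint. Then $\hk=\kappa_K$.
\item $K=K_0I_k$ with a scalar kernel $K_0\ge0$. Then $\hk=\spr(\K)$.
\item $K(\theta,\theta')=u(\theta)v(\theta')^\top$ with $u,v\in\sH$. Then $\hk=\int|u||v|\dd\lambda$.
\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
For every weight, the Cauchy-Schwarz inequality gives $\int w\cP_{\mathbf h}\dd\lambda\le\psi(\|\K\|_w)\int w\cD_{\mathbf h}\dd\lambda$. Thus $\Lambda_K\le\psi(\hk)<\infty$.

(a) Integrating $\cP_{\mathbf h}\ge r\cD_{\mathbf h}$ against $w$ shows that $\Lambda_K$ is at most the right-hand side of \eqref{eq:dual}. For the converse, let $r>\Lambda_K$. Consider the set of functions $r\cD_{\mathbf h}-\cP_{\mathbf h}$ with $s_0=0$ and $\|\bar s\|_\lambda=1$. It is convex, because families can be rescaled and concatenated. By \eqref{eq:coercive}, it is disjoint from the open convex set $\{y\in L^1(\lambda):\int y_+\dd\lambda<\varepsilon\}$. The latter contains all nonpositive functions and the open ball of radius $\varepsilon$. The Hahn-Banach theorem therefore provides $w\ge0$ with $\|w\|_\infty=1$ such that
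$$
\int w\,(r\cD_{\mathbf h}-\cP_{\mathbf h})\dd\lambda\ge\varepsilon\|\bar s\|_\lambda^2\qquad\text{whenever }s_0=0 .
$$
Taking $N=1$, $h_1=0$ and an arbitrary indicator for $s_1$ shows that $w\ge\varepsilon/(r\beta)$. So $w$ is a weight, and the supremum in \eqref{eq:dual} is at most $r$ for this weight.

(b) The spectral radius is unchanged by passing to an equivalent norm, so $\spr(\K)\le\hk\le\kappa_K$. The remaining bounds are trivial if $\hk=0$. Otherwise let $0<z<\hk$. By (a), the index for the constants $L_F=L_\Gamma=0$ and $\alpha=\beta$ equals $\hk^2$. Hence there are $h_1,\dots,h_N$, not all zero, with
$$
\Sigma:=\sum_{j=1}^N|\K h_j|^2\ge z^2\sum_{j=1}^N|h_j|^2\qquad\text{a.e.}
$$
By Minkowski's inequality, $v=(\sum_j|h_j|^2)^{1/2}$ satisfies $|\K|v\ge zv$. Iteration gives $\spr(|\K|)\ge z$. Next put $s_0=0$ and $s_j=\max\{|h_j|,|\K h_j|/z\}$. Then $\cD\le2\beta\Sigma/z^2$ and $\cP\ge(L_F/z+\alpha)\Sigma$, so $\Lambda_K\ge(L_Fz+\alpha z^2)/(2\beta)$. Let $z\uparrow\hk$.

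(c) Let $z$ be the value claimed for $\hk$. By (b), $\hk\le z$, and we may assume $z>0$. It suffices to find $h\ne0$ with $|\K h|\ge z|h|$ a.e. Indeed, this implies $\hk\ge z$, and the families whose only nonzero member is $(h,|h|)$, with label $0$ or $1$, give $\Lambda_K\ge\psi(z)$. In the first two cases take an eigenfunction, provided by the spectral theorem and the Krein-Rutman theorem, respectively. In the third case take $h=|u|v/|v|$, with $h=0$ where $v=0$.
\end{proof}

We call $K$ \emph{acyclic} if, for every $n\ge2$,
$$
\|K(\theta_1,\theta_2)\|\,\|K(\theta_2,\theta_3)\|\cdots\|K(\theta_n,\theta_1)\|=0\qquad\lambda^{\otimes n}\text{-a.e.}
$$

\begin{proposition}\label{prop:acyclic}
The scaled norm $\hk$ vanishes if and only if $K$ is acyclic.
\end{proposition}

\begin{proof}
A product of $n\ge2$ Hilbert-Schmidt integral operators is of trace class. Its trace equals the cyclic integral of the kernels and, by Lidskii's theorem, the sum of its eigenvalues \cite[Chapter 3]{Si}.

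If $K$ is acyclic, all powers of $|\K|^2$ have trace zero. The Fredholm determinant $\det(I-z|\K|^2)$ is then identically one. Hence $\spr(|\K|)=0$, and $\hk=0$ by Proposition \ref{prop:index}(b).

Suppose that $\hk=0$. Let $\Delta_i$ be multiplication by $\one_{E_i}\ee_{a_i}\ee_{b_i}^\top$, for measurable sets $E_i$ and indices $a_i,b_i$. The spectral radius of $\Delta_1\K\cdots\Delta_n\K$ is at most $\|\K\|_w^n$ for every $w$, so it is zero. The trace is therefore zero, that is,
$$
\int_{E_1\times\dots\times E_n}\prod_{i=1}^nK_{b_ia_{i+1}}(\theta_i,\theta_{i+1})\dd\lambda^{\otimes n}=0,
$$
where subscripts are taken modulo $n$. Since the sets are arbitrary, the integrand vanishes a.e. Since the entries are arbitrary, $K$ is acyclic.
\end{proof}

\subsection{Stability of the Consistency Map}

The usual energy estimate is the following inequality with $\delta=0$ and $\phi=1$. The strict improvement is what allows us to include $\Lambda_K=1$.

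\begin{lemma}\label{lem:energy}
Fix a game in $\GG$, with $\alpha<\infty$. There are $\delta>0$ and a continuous function $\phi:[0,T]\to[1,2]$ with the following property. For $m,\widetilde m\in\sC$, put
$$
n_t(\theta)=|m_t(\theta)-\widetilde m_t(\theta)|,\qquad
s_t(\theta)=\bigl(\E|X_t^{m,\theta}-X_t^{\widetilde m,\theta}|^2\bigr)^{1/2}.
$$
Then, for a.e.\ $\theta$,
\begin{equation}\label{eq:strict}
(1+\delta)\Bigl(\nu s_T^2+\beta\int_0^T\phi\,s_t^2\dd t\Bigr)
\le L_\Gamma s_Tn_T+\int_0^T\phi\,(L_Fs_tn_t+\alpha n_t^2)\dd t .
\end{equation}
\end{lemma}

\begin{proof}
We begin with a pointwise estimate. Fix $t$, $\theta$ and a value of the mean field, and set
$$
Z=\langle B(x,p)-B(x',p'),p-p'\rangle-\langle F(x,p)-F(x',p'),x-x'\rangle-\beta|x-x'|^2 .
$$
By Assumption \ref{as2}(b), $Z\ge\beta_p|p-p'|^2$, and $H_0=\widehat H+\frac\beta2|x|^2$ is concave in $x$. As a supremum of affine functions of $p$, it is convex in $p$. For a differentiable convex function $\varphi$, let
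$$
\mathsf d_\varphi(y,y')=\varphi(y')-\varphi(y)-\langle\nabla\varphi(y),y'-y\rangle\ge0 .
$$
Expanding the four terms shows that
$$
Z=\mathsf d_{H_0(x,\cdot)}(p,p')+\mathsf d_{H_0(x',\cdot)}(p',p)+\mathsf d_{-H_0(\cdot,p)}(x,x')+\mathsf d_{-H_0(\cdot,p')}(x',x).
$$
If $\nabla\varphi$ is $L$-Lipschitz, then $|\nabla\varphi(y)-\nabla\varphi(y')|^2\le2L\,\mathsf d_\varphi(y,y')$ \cite[Theorem 2.1.5]{Ne}. Applying this to the first term gives
\begin{equation}\label{eq:coco}
|B(x,p)-B(x',p')|\le\sqrt{2LZ}+L|x-x'| .
\end{equation}

Now let $\Delta X,\Delta p,\Delta B,\Delta F$ be the differences along the two solutions of \eqref{eq:fbsde}. Let $Z_t$ be the above quantity for these solutions, with both evaluated at the mean field $m_t(\theta)$. By \eqref{eq:alpha}, $L_B|\Delta p_t|\le2\sqrt{\alpha Z_t}$. Hence
$$
\langle\Delta B_t,\Delta p_t\rangle-\langle\Delta F_t,\Delta X_t\rangle
\ge\beta|\Delta X_t|^2+\bigl(\sqrt{Z_t}-\sqrt\alpha\,n_t\bigr)^2-\alpha n_t^2-L_Fn_t|\Delta X_t| .
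$$
Also $\E\langle\Delta X_T,\Delta p_T\rangle\le-\nu s_T^2+L_\Gamma s_Tn_T$. The process $\Delta X$ starts from zero and has no martingale part. With $y_t^2=\E(\sqrt{Z_t}-\sqrt\alpha\,n_t)^2$, It\^o's formula for $\langle\Delta X,\Delta p\rangle$ gives
\begin{equation}\label{eq:basic}
\nu s_T^2+\int_0^T(\beta s_t^2+y_t^2)\dd t\le L_\Gamma s_Tn_T+\int_0^T(L_Fs_tn_t+\alpha n_t^2)\dd t .
\end{equation}

It remains to use the term $y_t^2$. We have $\E Z_t\le2y_t^2+2\alpha n_t^2$. Together with \eqref{eq:coco} and \eqref{eq:alpha}, this yields $\E|\Delta B_t|^2\le C(s_t^2+y_t^2+\alpha n_t^2)$, where $C>0$ depends only on $L$ and $\beta_p$. Consequently
$$
\frac{\mathrm d}{\mathrm dt}s_t^2\le Cs_t^2+C^{-1}\E|\Delta B_t|^2\le(C+1)s_t^2+y_t^2+\alpha n_t^2 .
$$
Put $a=C+2+\beta$. Integrating the derivative of $e^{-at}s_t^2$, we get
$$
e^{-aT}s_T^2+(1+\beta)\int_0^Te^{-at}s_t^2\dd t\le\int_0^Ty_t^2\dd t+\int_0^Te^{-at}\alpha n_t^2\dd t .
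$$
Adding this to \eqref{eq:basic} proves \eqref{eq:strict} with $\phi(t)=1+e^{-at}$ and $\delta=e^{-aT}/\max\{\nu,2\beta\}$.
\end{proof}

\begin{proposition}\label{prop:inverse}
Suppose that $\Lambda_K\le1$, and fix a game in $\GG$. There is $C_*>0$ such that, for all $\tau\in[0,1]$ and $m,\widetilde m\in\sC$,
\begin{equation}\label{eq:inverse}
\|m-\widetilde m\|_\sC\le C_*\bigl\|(m-\tau\T m)-(\widetilde m-\tau\T\widetilde m)\bigr\|_\sC .
\end{equation}
\end{proposition}

\begin{proof}
If $\alpha=\infty$, then $\hk=0$. Choose a weight with $C_3(1+T)\|\K\|_w^2<1$. Integrating \eqref{eq:stab} against $w\lambda$ shows that $\T$ is a contraction for an equivalent norm on $\sC$, and \eqref{eq:inverse} follows.

Let $\alpha<\infty$, and use the notation of Lemma \ref{lem:energy}. Let $e$ be the path inside the norm on the right of \eqref{eq:inverse}, and put $h_t(\theta)=\tau\,\E[X_t^{m,\theta}-X_t^{\widetilde m,\theta}]$. Then
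\begin{equation}\label{eq:split}
m_t-\widetilde m_t=\K h_t+e_t,\qquad|h_t|\le s_t .
\end{equation}
Define
\begin{gather*}
\cD=\nu s_T^2+\beta\int_0^T\phi\,s_t^2\dd t,\qquad
Y^2=\|s_T\|_\lambda^2+\int_0^T\phi\,\|s_t\|_\lambda^2\dd t,\\
\cP=L_\Gamma s_T|\K h_T|+\int_0^T\phi\,\bigl(L_Fs_t|\K h_t|+\alpha|\K h_t|^2\bigr)\dd t .
\end{gather*}
By dominated convergence, $t\mapsto(h_t,s_t)$ is continuous in $L^2(\lambda)$. Consider the test family with terminal member $(h_T,s_T)$ and further members $\sqrt{\phi(t_j)T/N}\,(h_{t_j},s_{t_j})$, where $t_j=jT/N$. Its dissipation and supply are Riemann sums, which converge to $\cD$ and $\cP$ in $L^1(\lambda)$. Since $1+\delta>\Lambda_K$, Lemma \ref{lem:local}(b) gives in the limit
$$
\varepsilon Y^2\le\int_\Theta\bigl((1+\delta)\cD-\cP\bigr)_+\dd\lambda .
$$
On the other hand, \eqref{eq:strict} and \eqref{eq:split} imply
$$
\bigl((1+\delta)\cD-\cP\bigr)_+\le L_\Gamma s_T|e_T|+\int_0^T\phi\,\bigl(L_Fs_t+2\alpha|\K h_t|+\alpha|e_t|\bigr)|e_t|\dd t .
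$$
As $\|\K h_t\|_\lambda\le\kappa_K\|s_t\|_\lambda$, we obtain $\varepsilon Y^2\le C(Y\|e\|_\sC+\|e\|_\sC^2)$, and hence $Y\le C\|e\|_\sC$. By \eqref{eq:split},
$$
\int_\Theta[m-\widetilde m]_\theta^2\,\lambda(\mathrm d\theta)\le C\|e\|_\sC^2 .
$$
Now \eqref{eq:stab} gives $\|h\|_\sC\le C\|e\|_\sC$, and \eqref{eq:split} gives \eqref{eq:inverse}. None of the constants depends on $\tau$, $m$ or $\widetilde m$.
\end{proof}

\subsection{Existence and Uniqueness of the Nash Equilibrium}

\begin{theorem}\label{thm:suff}
Suppose that $\Lambda_K\le1$. Then, for every $T>0$, every game in $\GG$ has exactly one mean field Nash equilibrium. Its mean field $m^*$ satisfies
$$
\|m-m^*\|_\sC\le C_*\|m-\T m\|_\sC,\qquad m\in\sC .
$$
In particular, these conclusions hold if $\alpha<\infty$ and
\begin{equation}\label{eq:explicit}
L_F\hk+\alpha\hk^2\le\beta,\qquad L_\Gamma\hk\le\nu .
\end{equation}
\end{theorem}

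\begin{proof}
By Proposition \ref{prop:inverse}, each map $I-\tau\T$, $\tau\in[0,1]$, is injective, and its inverse is $C_*$-Lipschitz on its range. Suppose that it is onto for some $\tau$. For $e\in\sC$, the equation $m-\tau'\T m=e$ is equivalent to
$$
m=(I-\tau\T)^{-1}\bigl(e+(\tau'-\tau)\T m\bigr).
$$
The right-hand side is a contraction if $|\tau'-\tau|\,C_*\operatorname{Lip}(\T)<1$. Starting from $\tau=0$, we reach $\tau=1$ in finitely many steps. So $I-\T$ is a bijection of $\sC$, and $\T$ has exactly one fixed point. The estimate is \eqref{eq:inverse} with $\tau=1$ and $\widetilde m=m^*$. Finally, \eqref{eq:explicit} says that $\psi(\hk)\le1$, so Proposition \ref{prop:index}(b) applies.
\end{proof}

\begin{remark}
The proof uses the first moment only through the bound $|h_t|\le s_t$ and continuity in time. Theorem \ref{thm:suff} therefore remains true if the first moment of $\mu_t^\theta$ is replaced by a measurable $\R^k$-valued statistic $\mathcal A(\theta,\mu_t^\theta)$ that is $1$-Lipschitz for $\mathcal W_2$ and satisfies $\mathcal A(\cdot,\delta_0)\in\sH$. Such statistics are proposed in \cite[Section 5]{WX}.
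\end{remark}

Condition \eqref{eq:WX} uses more information about a game than the constants $\mathsf c$, so it may hold in a class with $\Lambda_K>1$. It too can be weakened, by a simple change of measure. Recall that \cite[Theorem 3.6]{WX} asserts existence under Assumptions \ref{as1} and \ref{as2} and condition \eqref{eq:WX}, where $C_2$ is the coefficient of the mean field in the a priori estimate \eqref{eq:apriori}, integrated over the types.

\begin{proposition}\label{prop:single}
A game satisfying Assumptions \ref{as1} and \ref{as2} has an equilibrium if $C_2(1+T)\hk^2<1$, where $C_2$ is the constant in \eqref{eq:apriori}.
\end{proposition}

\begin{proof}
Choose a weight with $\int w\dd\lambda=1$ and $C_2(1+T)\|\K\|_w^2<1$. Replace $\lambda$ by $w\lambda$ and $K(\theta,\theta')$ by $K(\theta,\theta')/w(\theta')$. This preserves the assumptions, the operator $\K$, the equilibria and the estimate \eqref{eq:apriori}. The operator norm becomes $\|\K\|_w$, so the quoted theorem applies.
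\end{proof}

\subsection{Necessity of the Criterion}

The counterexamples are linear-quadratic. Let $A,C,S,M,Q$ be bounded measurable $k\times k$ matrix functions of $(t,\theta)$, and let $G,V$ be such functions of $\theta$. We call them \emph{admissible} if $M,Q,G$ are symmetric and
$$
M\succeq\beta_pI,\quad Q\succeq\beta I,\quad G\succeq\nu I,\quad\|C\|\le L_B,\quad\|S\|\le L_F,\quad\|V\|\le L_\Gamma .
$$
Take $U=\R^k$ and
\begin{equation}\label{eq:LQgame}
\begin{gathered}
b=Ax+M^{1/2}u+Cm,\\
f=-\tfrac12|u|^2-\tfrac12\langle Qx,x\rangle+\langle Sm,x\rangle,\qquad
g=-\tfrac12\langle Gx,x\rangle+\langle Vm,x\rangle .
\end{gathered}
\end{equation}
Then $\hat u=M^{1/2}p$, $B=Ax+Mp+Cm$, $F=A^\top p-Qx+Sm$ and $\Gamma=-Gx+Vm$. Thus the game belongs to $\GG$ for every $\sigma$ and every initial state satisfying Assumption \ref{as1}(a). The associated mean system in $\sH\times\sH$ is
\begin{gather}
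\dot x=Ax+Mp+C\K x,\qquad\dot p=-A^\top p+Qx-S\K x,\label{eq:mean}\\
p_T+Gx_T-V\K x_T=0 .\label{eq:meanT}
\end{gather}

\begin{lemma}\label{lem:fredholm}
Suppose that the coefficients are admissible and that \eqref{eq:mean}--\eqref{eq:meanT} has a nonzero solution with $x_0=0$. Then there is a proper closed subspace $\sH_0\subset\sH$ such that the game \eqref{eq:LQgame} has infinitely many equilibria if the profile $\E\xi$ belongs to $\sH_0$, and none otherwise.
\end{lemma}

\begin{proof}
Equation \eqref{eq:mean} is linear, with a uniformly bounded and strongly measurable generator. Its Cauchy problem is therefore well posed in both time directions. Let $\Xi(x_0,p_0)$ be the left-hand side of \eqref{eq:meanT} for the solution starting from $(x_0,p_0)$. The operator $\Xi$ is bounded. It is onto $\sH$, because $(x_T,p_T)$ can be prescribed freely. Let $\Xi_K=\Xi(0,\cdot)$, and let $\Xi_0$ be the same operator for the zero kernel.

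The operator $\Xi_0$ is multiplication by a matrix $\Xi_0(\theta)$. For one type, with zero kernel and $x_0=0$, put $\zeta=p_T+Gx_T$. Differentiating $\langle x,p\rangle$ gives
$$
\nu|x_T|^2+\beta\int_0^T|x_t|^2\dd t\le\langle\zeta,x_T\rangle .
$$
Gronwall's inequality for $p$, run backward from $T$, then gives $|p_0|\le c|\zeta|$, with $c$ independent of $\theta$. Hence $\Xi_0$ is invertible.

It follows that, when $\K x$ is replaced by a prescribed $m\in\sC$, the system \eqref{eq:mean}--\eqref{eq:meanT} with $x_0=\E\xi$ has exactly one solution. Taking expectations in \eqref{eq:fbsde} identifies it as $(\E X^m,\E p^m)$. Therefore $(x,p)\mapsto\K x$ is a bijection from the solutions of \eqref{eq:mean}--\eqref{eq:meanT} with $x_0=\E\xi$ onto the fixed points of $\T$.

For $x_0=0$, the map $p_0\mapsto\K x$ from $\sH$ to $\sC$ is compact, by the compactness of $\K$ and the Arzel\`a-Ascoli theorem. By variation of constants, $(\Xi_K-\Xi_0)p_0$ is a bounded linear function of the path $\K x$. Thus $\Xi_K$ is a Fredholm operator of index zero. It is not injective, so its range is closed and proper. The subspace
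$$
\sH_0=\{x_0\in\sH:\ \Xi(x_0,0)\in\operatorname{ran}\Xi_K\}
$$
is closed, and it is proper because $\Xi$ is onto. The equation $\Xi(x_0,p_0)=0$ has infinitely many solutions $p_0$ if $x_0\in\sH_0$, and none otherwise.
\end{proof}

To produce such a solution, we first simplify the test family. This is the only step that requires $\lambda$ to be atomless.

\begin{lemma}\label{lem:simple}
Suppose that $\lambda$ is atomless, $\alpha<\infty$ and $\Lambda_K>1$. Then there are $d>0$, a set $E$ of positive measure on which $\chi$ is bounded, and simple functions $h_0,\dots,h_N$ which vanish outside $E$ and nowhere on $E$, such that the family $(h_j,|h_j|)_j$ satisfies $\cP\ge\cD+d$ on $E$.
\end{lemma}

\begin{proof}
Take a nonzero family with $\cP\ge r\cD$ for some $r>1$. By Lemma \ref{lem:local}(a), we may replace it by a family supported on a set $E_1$ of positive measure, with $\bar s\ge\eta\chi$ on $E_1$ and $\cP\ge r'\cD$ for some $r'>1$. Choose $\zeta\in(0,1)$ with $r'':=(1-\zeta)r'-c_0\zeta>1$. For large $R$, the set $E_2=E_1\cap\{\bar s\le R\}$ has positive measure and $\|\one_{E_2^c}\bar s\|_\lambda\le\zeta\eta$. Restrict the family to $E_2$. By \eqref{eq:restrict} and $\chi\ge1$,
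$$
\cP-\cD\ge(r''-1)\,\underline c\,\eta^2=:3d\qquad\text{on }E_2 .
$$
The functions $\chi$, $s_j$ and $\K h_j$ are bounded on $E_2$. By \eqref{eq:row}, a uniformly small change of the family on $E_2$ causes a uniformly small change of $\cP-\cD$ there. We may therefore assume that $h_j$ and $s_j$ are simple, and that $s_j>0$ and $\cP-\cD\ge2d$ on $E_2$.

It remains to achieve $|h_j|=s_j$. On a cell $E'\subset E_2$ where $(h_j,s_j)$ is constant, write $h_j=(2a-1)s_jv$ with $a\in[0,1]$ and $|v|=1$. Take increasing finite partitions that generate the Borel sets of $E'$. As $\lambda$ is atomless, there is a set $E'_n$ that occupies the fraction $a$ of each member of the $n$th partition. Then $\one_{E'_n}\to a\one_{E'}$ weakly in $L^2(\lambda)$. Define $h_j^n=(2\one_{E'_n}-1)s_jv$ on each such cell, and $h_j^n=0$ outside $E_2$. These functions are simple, $|h_j^n|=s_j$, and $h_j^n\to h_j$ weakly.

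Since $K(\theta,\cdot)$ is square-integrable for a.e.\ $\theta$, we have $\K h_j^n\to\K h_j$ a.e. By Egorov's theorem, the convergence is uniform on a set $E\subset E_2$ with $\lambda(E_2\setminus E)$ as small as we wish. By \eqref{eq:row}, replacing $h_j^n$ by $\one_Eh_j^n$ changes $\K h_j^n$ on $E_2$ by $O(\lambda(E_2\setminus E)^{1/2})$, uniformly in $n$. Choosing first $E$ and then $n$, we find that the functions $\one_Eh_j^n$ have the required properties.
\end{proof}

We now let the population run through the profiles $h_1,\dots,h_N$ and finish at a multiple of $h_0$. A given type may gain energy at one profile and lose it at another. The scalar product $\langle x,p\rangle$ carries the balance from one profile to the next.

\begin{lemma}\label{lem:real}
Suppose that $\lambda$ is atomless, $k\ge2$, $\alpha<\infty$ and $\Lambda_K>1$. For every $T>0$ there are admissible coefficients for which \eqref{eq:mean}--\eqref{eq:meanT} has a nonzero solution with $x_0=0$.
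\end{lemma}

\begin{proof}
Take $E,d,h_0,\dots,h_N$ from Lemma \ref{lem:simple}. Put $\omega=\max\{\beta,\beta_p\}$. Let $\ell=L_B/(2\beta_p)$ if $L_B>0$, and $\ell=0$ otherwise, so that $L_B\ell-\beta_p\ell^2=\alpha$. We construct the solution first and the coefficients afterwards.

\emph{Step 1: the path.} For small $\tau\in(0,1)$, let $t_0=T-N\tau-(N+1)\tau^2\ge T/2$. Divide $[t_0,T]$ into consecutive intervals
$$
J_1,\ I_1,\ J_2,\ \dots,\ J_N,\ I_N,\ J_{N+1},\qquad|I_j|=\tau,\quad|J_j|=\tau^2 .
$$
For $\theta\notin E$, set $x=p=0$. For $\theta\in E$ and $t\le t_0$, set
$$
x_t=\tau^{2/3}\sinh(\omega t)\,\ee_1,\qquad p_t=\tau^{2/3}\cosh(\omega t)\,\ee_1 .
$$
For $\theta\in E$ and $t\ge t_0$, set
$$
x_t=\rho_t\,\mathsf O_t\ee_1,\qquad p_t=\frac{\cE_t}{\rho_t}\,\mathsf O_t\ee_1+\varpi_t\,\mathsf O_t\ee_2,\qquad\mathsf O_t\in SO(k),
$$
so that $\langle x_t,p_t\rangle=\cE_t$. The functions $\rho,\varpi,\mathsf O$ are constant in time on each $I_j$, and are prescribed as follows:
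$$
\begin{array}{c|ccc}
&\rho&\varpi&\mathsf O\\\hline
t=t_0&\tau^{2/3}\sinh(\omega t_0)&0&I\\
t\in I_j&|h_j|&\ell|\K h_j|+\tau&\mathsf O\ee_1=h_j/|h_j|\\
t=T&\sqrt\tau\,|h_0|&\tau&\mathsf O\ee_1=h_0/|h_0|
\end{array}
$$
On each $J_j$, interpolate $\rho$ and $\varpi$ affinely, and $\mathsf O$ by a Lipschitz path. This is possible because $SO(k)$ is connected and acts transitively on the unit sphere when $k\ge2$. Since the $h_j$ are simple, finitely many such paths suffice. There are constants $c_1,c_2>0$, independent of $\tau$, such that
$$
c_1\tau^{2/3}\le\rho\le c_2,\qquad0\le\varpi\le c_2\qquad\text{on }[t_0,T]\times E .
$$
Finally, define $\cE$ by $\cE_{t_0}=\tau^{4/3}\sinh(\omega t_0)\cosh(\omega t_0)$ and
$$
\dot\cE=\begin{cases}
\beta c_2^2+\beta_p(1+c_2^2)&\text{on }J_j,\\
\beta|h_j|^2-L_F|h_j||\K h_j|-\alpha|\K h_j|^2+d/(2N)&\text{on }I_j .
\end{cases}
$$
The two definitions of $(x,p)$ agree at $t_0$. Put $m_t=\K x_t$. By \eqref{eq:row}, $m$ is bounded on $[0,T]\times E$.

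\emph{Step 2: the energy inequalities.} All error terms below are uniform on $E$. We have $\cE=O(\tau)$, and hence $\cE/\rho=O(\tau^{1/3})$. We claim that, for small $\tau$,
\begin{align}
\dot\cE&\ge\beta|x|^2+\beta_p|p|^2-L_B|m||p|-L_F|m||x|&&\text{on }[t_0,T]\times E,\label{eq:path1}\\
\cE_T&\le-\nu|x_T|^2+L_\Gamma|m_T||x_T|-\tau d/4&&\text{on }E.\label{eq:path2}
\end{align}
On $J_j$, inequality \eqref{eq:path1} follows from $|x|\le c_2$ and $|p|^2\le1+c_2^2$. On $I_j$, the profile $x_t$ equals $h_j$ on all of $\Theta$. So $m_t=\K h_j$ and $|p|=\ell|m|+O(\tau^{1/3})$. Thus
$$
\beta_p|p|^2-L_B|m||p|=-\alpha|m|^2+O(\tau^{1/3}),
$$
and the term $d/(2N)$ absorbs the error. For \eqref{eq:path2}, note that $x_T=\sqrt\tau\,h_0$. Integrating $\dot\cE$ gives
$$
\cE_T+\nu|x_T|^2-L_\Gamma|m_T||x_T|=\tau\bigl(\cD-\cP+d/2\bigr)+O(\tau^{4/3}),
$$
and $\cD-\cP\le-d$. This proves the claim.

Fix such a $\tau$. The paths $x,p$ are bounded and Lipschitz in time, uniformly in $\theta$. Both are bounded away from zero on $[t_0,T]\times E$. For $p$, this holds because $\cE\ge\cE_{t_0}>0$ on $J_1$, and $\varpi\ge\tau$ afterwards.

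\emph{Step 3: the running coefficients.} Outside $(t_0,T]\times E$, take $A=C=S=0$ and $M=Q=\omega I$. Then \eqref{eq:mean} holds there. For a vector $v$, write $v^\circ=v/|v|$, with $0^\circ=0$. On $(t_0,T]\times E$, take
\begin{gather*}
M=\beta_pI,\qquad C=-L_B\,p^\circ(m^\circ)^\top,\qquad S=L_F\,x^\circ(m^\circ)^\top,\\
Q=\frac{\dot\cE-\beta_p|p|^2+L_B|m||p|+L_F|m||x|}{|x|^2}\,I .
\end{gather*}
The matrix $Q$ is bounded, and $Q\succeq\beta I$ by \eqref{eq:path1}. Put
$$
y=\dot x-Mp-Cm,\qquad z=-\dot p+Qx-Sm .
$$
Since $\dot\cE=\langle\dot x,p\rangle+\langle x,\dot p\rangle$, the choice of $Q$ gives $\langle y,p\rangle=\langle z,x\rangle$. Hence the bounded matrix
$$
A=\frac{yx^\top}{|x|^2}+\frac{pz^\top}{|p|^2}-\langle y,p\rangle\frac{px^\top}{|x|^2|p|^2}
$$
satisfies $Ax=y$ and $A^\top p=z$. These two identities are \eqref{eq:mean}.

\emph{Step 4: the terminal coefficients.} Outside $E$, take $V=0$ and $G=\nu I$. On $E$, take $V=L_\Gamma x_T^\circ(m_T^\circ)^\top$ and put $v=Vm_T-p_T-\nu x_T$. By \eqref{eq:path2}, $\langle v,x_T\rangle\ge\tau d/4$. The matrix
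\begin{equation}\label{eq:G}
G=\nu I+\frac{vv^\top}{\langle v,x_T\rangle}
\end{equation}
is therefore bounded and symmetric, with $G\succeq\nu I$. It satisfies $Gx_T=Vm_T-p_T$, which is \eqref{eq:meanT}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that $\lambda$ is atomless and $k\ge2$. Fix $K\in L^2(\Theta\times\Theta;\R^{k\times k})$, constants $\mathsf c$ and a horizon $T>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda_K\le1$.
\item[(ii)] Every game in $\GG$ has at least one mean field Nash equilibrium.
\item[(iii)] Every game in $\GG$ has at most one mean field Nash equilibrium.
\end{enumerate}
If $\Lambda_K>1$, there are admissible coefficients and a proper closed subspace $\sH_0\subset\sH$ such that the game \eqref{eq:LQgame} has infinitely many equilibria when $\E\xi\in\sH_0$, and none when $\E\xi\notin\sH_0$.
\end{theorem}

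\begin{proof}
By Theorem \ref{thm:suff}, (i) implies (ii) and (iii). Every element of $\sH$ is a possible deterministic initial state, so the last assertion gives both converses.

For $\alpha<\infty$, the last assertion follows from Lemmas \ref{lem:real} and \ref{lem:fredholm}. Suppose that $\alpha=\infty$ and $\Lambda_K>1$. Then $\beta_p=0$, $L_B>0$ and $\hk>0$. Replace $\beta_p$ by a number $\beta_p'>0$ so small that $L_B^2\hk^2>8\beta\beta_p'$. By Proposition \ref{prop:index}(b), the index for the new constants exceeds one, and the first case applies. Coefficients that are admissible for the new constants are admissible for $\mathsf c$.
\end{proof}

\begin{corollary}\label{cor:acyclic}
If $K$ is acyclic, every game satisfying Assumptions \ref{as1} and \ref{as2}, with any constants and any horizon, has exactly one equilibrium. If $K$ is not acyclic, $\lambda$ is atomless and $k\ge2$, then on every horizon some such game has no equilibrium.
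\end{corollary}

\begin{proof}
If $K$ is acyclic, Propositions \ref{prop:acyclic} and \ref{prop:index}(b) give $\Lambda_K=0$ for every $\mathsf c$, and Theorem \ref{thm:suff} applies. Otherwise $\hk>0$, and we apply Theorem \ref{thm:main} with $\beta_p=0$ and $L_B>0$.
\end{proof}

\section{Explicit Kernel-Based Mean Field Games on a Continuum Type Space}\label{sec4}

In this section $\Theta=[0,1]$ carries Lebesgue measure and $k=2$. We first return to the linear-quadratic model of \cite{WX}, and then examine two nonsymmetric kernels.

\subsection{Model Formulation and the Exact Threshold}

Let $K=K_0I_2$ with a scalar kernel $K_0$, and consider
\begin{equation}\label{eq:model}
\begin{gathered}
b=Ax+Du+Cm,\\
f=-\tfrac12\gamma(\theta)x^\top Q_0x-\tfrac12u^\top Ru+x^\top Sm,\qquad
g=-\tfrac12\gamma(\theta)x^\top G_0x ,
\end{gathered}
\end{equation}
with $U=\R^2$ and constant matrices. Assume that $\gamma$ is bounded and measurable, and that
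$$
\gamma\ge\underline\gamma,\qquad Q_0\succeq q_0I,\qquad G_0\succeq g_0I,\qquad R\succ0,\qquad DR^{-1}D^\top\succeq r_0I
$$
for positive numbers $\underline\gamma,q_0,g_0,r_0$. For symmetric $K_0$, \cite[Proposition 4.1]{WX} gives a unique equilibrium under \eqref{eq:WX} together with the strict form of \eqref{eq:LQ} below.

\begin{proposition}\label{prop:LQ}
For every $K_0\in L^2([0,1]^2)$ and every horizon, the game \eqref{eq:model} has exactly one equilibrium if
\begin{equation}\label{eq:LQ}
\underline\gamma q_0\ge\|S\|\hk+\frac{\|C\|^2\hk^2}{4r_0}.
\end{equation}
Conversely, let $K_0$ be symmetric, so that $\hk=\kappa_K$. For any values of $\underline\gamma,q_0,g_0,r_0,\|S\|,\|C\|$ that violate \eqref{eq:LQ}, some game of the form \eqref{eq:model} with these values has no equilibrium for a suitable horizon and initial state.
\end{proposition}

\begin{proof}
The game belongs to the class with $\mathsf c=(\underline\gamma q_0,r_0,\underline\gamma g_0,\|C\|,\|S\|,0)$, so the first claim is \eqref{eq:explicit}.

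For the converse, use the same constants $\mathsf c$. Let $\varphi$ be a real eigenfunction of $K_0$ whose eigenvalue $\rho$ satisfies $|\rho|=\kappa_K$. Identify $\R^2$ with $\mathbb C$. Take $\gamma\equiv\underline\gamma$, $Q_0=q_0I$, $A=0$, $D=\sqrt{r_0}\,I$, $R=I$ and $S=\sgn(\rho)L_FI$, and let $C$ be multiplication by $\mathrm iL_B$. Put $c=\rho L_B/2$. For solutions of the form $\varphi(\theta)(x_t,p_t)$, equation \eqref{eq:mean} reads
$$
\dot x=2\mathrm icx+r_0p,\qquad\dot p=(\beta-L_F\kappa_K)x .
$$
As \eqref{eq:LQ} fails, there is $\omega>0$ with $\omega^2=c^2+r_0(L_F\kappa_K-\beta)$. A solution with $x_0=0$ is
$$
x_t=e^{\mathrm ict}\sin\omega t,\qquad r_0p_t=e^{\mathrm ict}(\omega\cos\omega t-\mathrm ic\sin\omega t).
$$
Choose $T\in(0,\pi/\omega)$ with $\omega\cot\omega T<-r_0\nu$. Then $v=-p_T-\nu x_T$ satisfies $\langle v,x_T\rangle>0$. Define $\underline\gamma G_0$ by \eqref{eq:G}. The terminal condition \eqref{eq:meanT} holds, and Lemma \ref{lem:fredholm} applies.
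\end{proof}

\subsection{Kernel Modes and the Three Coupling Channels}

For the kernels in Proposition \ref{prop:index}(c), a single number $\hk$ governs the coupling through the drift, the running reward and the terminal reward. This fails in general. Consider
$$
K(\theta,\theta')=\sin\bigl(2\pi(\theta-\theta')\bigr)\,\ee_1\ee_1^\top .
$$
The operator $\K$ is one half of a rotation on a two-dimensional subspace and vanishes on its orthogonal complement. Hence $\spr(\K)=\hk=\kappa_K=\frac12$.

\begin{proposition}\label{prop:sine}
For this kernel,
$$
\Lambda_K=\begin{cases}
\dfrac14\,\dfrac\alpha\beta&\text{if }L_F=L_\Gamma=0\text{ and }\alpha<\infty,\\[3mm]
\Bigl(\dfrac14+\dfrac1{2\pi}\Bigr)\dfrac{L_F}\beta&\text{if }L_B=L_\Gamma=0,\\[3mm]
\dfrac1\pi\,\dfrac{L_\Gamma}\nu&\text{if }L_B=L_F=0 .
\end{cases}
$$
\end{proposition}

\begin{proof}
The first case is \eqref{eq:dual}. For the others, put $u_a=|\sin(2\pi\theta-a)|$ and $v_a=|\cos(2\pi\theta-a)|$. In $L^2(\lambda)$, both have squared norm $\frac12$, and $\langle u_a,v_a\rangle=1/\pi$. Given $|h|\le s$, choose $a$ so that the first component of $h$ is orthogonal to $\sin(2\pi\theta-a)$. The addition formula for the sine gives
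\begin{equation}\label{eq:sine}
|\K h|\le\langle s,v_a\rangle\,u_a .
\end{equation}
Equality holds if $s$ is a nonnegative combination of $u_a$ and $v_a$, and $h=s\sgn(\cos(2\pi\theta-a))\,\ee_1$.

For the third case, suppose that $s|\K h|\ge zs^2$ with $s\ne0$. Then $zs\le\langle s,v_a\rangle u_a$, and pairing with $v_a$ gives $z\le1/\pi$. The choice $s=u_a$ attains this value.

For the second case, \eqref{eq:sine} implies
$$
\int s|\K h|\dd\lambda\le\langle s,u_a\rangle\langle s,v_a\rangle\le\tfrac14\|u_a+v_a\|_\lambda^2\,\|s\|_\lambda^2=\Bigl(\frac14+\frac1{2\pi}\Bigr)\|s\|_\lambda^2 ,
$$
which gives the upper bound. For the lower bound, take $s_1=s_2=s=u_0+v_0$, and let $h_1,h_2$ be the equality cases for $a=0$ and $a=\pi/2$. Then $s|\K h_1|+s|\K h_2|=(\frac12+\frac1\pi)s^2$, while $s_1^2+s_2^2=2s^2$.
\end{proof}

The three channels thus have the effective strengths $\frac12$, $\frac14+\frac1{2\pi}$ and $\frac1\pi$. The last two lie below the spectral radius. A self-adjoint kernel with the same norm and spectral radius has strength $\frac12$ in all three channels.

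The example also explains the form of Definition \ref{def:index}. For the running reward, one profile gives only $1/\pi$, so families of several profiles are needed. For the terminal reward, the analogue of the weighted formula \eqref{eq:dual} would give $\frac14+\frac1{2\pi}$ instead of $\frac1\pi$. Hence Theorem \ref{thm:suff} cannot be obtained by integrating the energy inequality against one fixed weight.

\subsection{Financial Interpretation}

Suppose that investors are ranked by $\theta$, and that each follows the investors ranked ahead of it much more closely than those behind it. For $\kappa>0$ and $0<\epsilon<1$, let
$$
K_0(\theta,\theta')=\kappa\bigl(\one_{\{\theta'<\theta\}}+\epsilon\,\one_{\{\theta'\ge\theta\}}\bigr).
$$
Testing on constants gives $\kappa_K\ge\kappa(1+\epsilon)/2$. The positive function $\epsilon^{-\theta}$ is an eigenfunction, with eigenvalue $\kappa(1-\epsilon)/\log(1/\epsilon)$. Pairing it with a Krein-Rutman eigenfunction of the adjoint shows that this eigenvalue is the spectral radius. By Proposition \ref{prop:index}(c),
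$$
\hk=\frac{\kappa(1-\epsilon)}{\log(1/\epsilon)} .
$$
In \eqref{eq:model}, take $\gamma\equiv1$, $Q_0=S=I$ and $C=0$, so that investors are rewarded for imitation. The aggregate monotonicity condition \cite[Assumption 2.7]{WX} would require $\|h\|_\lambda^2>\langle h,\K h\rangle$ for all $h\ne0$. This fails for constant $h$ when $\kappa\ge2$. Nevertheless, by Proposition \ref{prop:LQ}, the equilibrium exists and is unique on every horizon whenever $\epsilon\le e^{-\kappa}$. Arbitrarily strong imitation is thus compatible with well-posedness, provided that little influence returns from the followers to the leaders.

\section{Conclusion}\label{sec5}

For the monotone kernel-based games of \cite{WX}, the condition $\Lambda_K\le1$ gives existence and uniqueness on every horizon. On atomless type spaces and in dimension at least two, no weaker condition on the kernel and the six constants guarantees either property.

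Two questions remain. First, we have not proved necessity for $k=1$ or for type distributions with atoms, since the construction uses rotations of the state and rapid oscillation in the type variable. Second, the counterexamples for general kernels have time-dependent coefficients and a large Lipschitz constant $L$. The exact threshold when $L$ and $T$ are also prescribed is not determined here.

\end{document}
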